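# Unconditional Time Separations in Online Stabilizer Sequence Modeling

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum recurrent networks can need far less memory than classical models of the same sequences. We prove that they can also need far less time, provided each token must be answered before the next arrives. The classical competitor may have unlimited memory and preprocessing, while the quantum network executes one stabilizer instruction per token. If instructions act in parallel on words of $v$ qubits, where $v$ is a suitable polynomial in the sequence length $\ell$, every classical algorithm with $O(v)$-bit words needs $\Omega(\ell^{2-\epsilon})$ memory accesses, for any fixed $\epsilon>0$. The exponent $2$ is optimal. If instructions act on at most two of $n$ qubits, every classical algorithm with $O(\log n)$-bit words needs $\Omega(\log n)$ amortized time per token. Hence no online Gottesman–Knill simulator has constant overhead. These bounds hold on average, even if the classical model may fail 2% of a family of consistency tests. A noncontextual model fails fewer than 3% of them in constant time per token, which identifies contextuality as the source of the cost.

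## 1 Introduction

Unconditional quantum advantages are usually proved by restricting something other than running time. The classical competitor has small depth [1, 2], a prescribed architecture [3], or little memory. Results of the last kind are well developed in sequence modeling. Contextuality forces exact simulators of $n$-qubit stabilizer measurements to store $\Omega(n^2)$ bits [4], and it yields related bounds for neural networks [5]. Anschuetz and Gao [6] reached polynomial gaps of every degree with their $k$-hypergraph recurrent neural networks ($k$-HRNNs), which use a constant number of gates per token.

The motivation in Ref. [6] is the cost of inference. A memory bound controls this cost when a network updates its whole latent vector at every step. It says little about an algorithm that keeps a large memory and consults it selectively. Indeed, the qubit inputs used for the lower bound of Ref. [6] can be simulated exactly with a constant number of arithmetic operations per token (Appendix C.2). This leaves a basic question. Does a constant-cost quantum unit cell provably save *time* over every classical algorithm?

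We show that it does. We construct a sequence task with three properties.

1. **Quantum efficiency.** It is solved exactly with one stabilizer instruction per token. The inputs are classical, and no oracle or quantum-addressable memory is used.
2. **Classical hardness.** For word-parallel instructions of suitable polynomial width, an online classical machine with the same word width needs time $\Omega(\ell^{2-\epsilon})$ on $\ell$ tokens. Rereading the entire context at every token, as full attention does, thus makes a nearly optimal number of memory accesses. For one- and two-qubit instructions on $n$ qubits, an online word RAM with $O(\log n)$-bit words needs time $\Omega(\ell\log n)$.
3. **Tolerance of error.** Both bounds concern expected total time on a fixed input distribution, and allow constant error. They need no smoothness, uniformity or memory assumption.

The second bound applies to the qubit $2$-HRNN, and to online simulation of stabilizer circuits in general. The tableau algorithm takes $O(n)$ time per gate and $O(n^2)$ per measurement [7]. We are not aware of a published unconditional superconstant bound on the amortized time.

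The first bound uses words much longer than $\ell$, and it gives both machines one address per word. To compare elementary gates instead, we also prove a polynomial separation from Boolean circuits that respect the order of the tokens.

Several ingredients are borrowed. Rewinding a classical simulator through the contexts of a magic square is due to Grier and Schaeffer [2]. The Fourier argument for matrix singularity follows Refs. [8, 9]; see also Ref. [10]. Our accounting of memory accesses combines information transfer [11], cell sampling [12, 13] and random separating sets [14]. Simulations of data structures by two-way protocols appear in Refs. [15, 16]. The circuits are a form of mass production [17, 18], based on a cancellation in the style of fast matrix multiplication [19, 20]. Our contribution is to combine these so that each quantum gate serves many tests at once, while a classical machine must pay for the tests separately.

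Section 2 defines the classical model and Sec. 3 the quantum one. Section 4 presents the task and the separations, and Sec. 5 discusses their limits. The appendices contain the remaining proofs.

## 2 Preliminaries

Matrices are over $\mathbb F_2$, logarithms are binary, and $I$ denotes mutual information.

### 2.1 Classical Online Models

We use the cell-probe model [21]. A *classical online model* with cell size $w$ has $2^w$ memory cells of $w$ bits each, with arbitrary input-independent initial contents. On receiving a token and its index, it adaptively *probes* some cells and then answers the token. A probe reads a cell and may overwrite it. Only the memory persists between tokens. Computation is free, as is access to a random string shared by all steps.

The cost $T$ is the total number of probes. A word RAM running in time $T$ on $\ell$ tokens gives a model with $O(T+\ell)$ probes. Our bounds therefore cover recurrent networks, attention with any caching or retrieval scheme, and any other architecture run online on such a machine.

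### 2.2 The Magic Square

The *contexts* of the Mermin–Peres square [22] are the three rows and three columns below. We label the columns by nonzero $u\in\mathbb F_2^2$.

| $u=10$ | $u=01$ | $u=11$ |
|:-:|:-:|:-:|
| $X_1$ | $X_2$ | $X_1X_2$ |
| $X_1Z_2$ | $Z_1X_2$ | $Y_1Y_2$ |
| $Z_2$ | $Z_1$ | $Z_1Z_2$ |

Operators in a context commute. Their product is $-1$ for the last column and $+1$ for every other context. To measure a context, we measure two fixed entries other than $Y_1Y_2$ and infer the third from this rule. Every state $|z\rangle\pm|z+u\rangle$ is a joint eigenstate of column $u$.

## 3 Stabilizer Recurrent Networks

### 3.1 Word-Parallel Construction

A *stabilizer recurrent network of width $v$* has a latent state consisting of $n$ words of $v$ qubits. Its operations are:

- preparing $|0\rangle$ or $|+\rangle$;
- CNOT;
- measuring $X$, $Z$, $X\otimes X$, $Z\otimes Z$ or $X\otimes Z$.

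A token names an operation, one word or two distinct words, a mask in $\{0,1\}^v$, and a shift $\sigma\in\mathbb Z_v$. For each position $j$ selected by the mask, the unit cell applies the operation to qubit $j$ of the first word and, if needed, qubit $j+\sigma$ of the second. It outputs any measurement results.

A token has $O(v+\log n)$ bits and describes one layer of gates on at most two words. It is the quantum counterpart of a classical shift, mask and XOR.

### 3.2 Qubit Construction

For $v=1$, a token sequence is an ordinary stabilizer circuit, presented one operation at a time. The qubit $k$-HRNN of Ref. [6], for any fixed $k\ge2$, emulates each such token with $O(1)$ of its own (Appendix D).

## 4 Time Separations Over Classical Online Models

### 4.1 $(D,\beta,g)$-Kernel Measurement Translation

Fix integers $D\ge3$ and $g\ge1$, and an even integer $2\le\beta\le D$. The *blocks* are the $K=\beta^g$ strings in $\{0,\dots,\beta-1\}^g$, in lexicographic order. A *test* is a pair of blocks that differ in exactly one digit, this digit being below $\beta/2$ in the earlier block and at least $\beta/2$ in the later one. Each block lies in $g\beta/2$ tests, and the set $\mathcal E$ of tests has size $g\beta K/4$.

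Each test $e$ owns two $D$-qubit registers $x_e,y_e$, initially in the state $|+\rangle^{\otimes D}|0\rangle^{\otimes D}$. Each block $i$ carries a $D\times D$ matrix $a_i$ and a context $c_i$, all independent and uniform. For each $e\ni i$, a fixed permutation of the entries of $a_i$ gives a matrix $A_{i,e}$. Block $i$ performs three steps.

1. For every test $e\ni i$, apply $|x_e,y_e\rangle\mapsto|x_e,y_e+A_{i,e}x_e\rangle$.
2. For every test whose later block is $i$, measure $y_e$ in the $Z$ basis and all but the first two qubits of $x_e$ in the $X$ basis.
3. For the same tests, measure context $c_i$ on the two remaining qubits.

A *realization* of the task is a choice of the permutations together with a token sequence carrying out these steps. It may use scratch qubits and move registers. The number of tokens in each step must be independent of the data. The tokens for steps 1 and 2 may depend only on $(i,a_i)$, and those for step 3 only on $(i,c_i)$. Initialization belongs to the first block.

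A model *fails* a test if the outcomes it reports for that test have quantum probability zero. Let $F$ be the fraction of tests failed, and call $\mathbb EF$ the *error*.

The quantum network has error zero. So does any model with finite backward cross entropy, the criterion used in Ref. [6]. A model within total variation distance $\eta$ of the quantum distribution has error at most $\eta$.

### 4.2 Time Separations

The separations rest on three propositions.

**Proposition 4.1 (Short realizations).**

(a) For $m\ge4$ and $d\ge1$, the task with $D=m^d$, $\beta=2^{d+1}$ and $g=1$ has a realization of width $v=(m+1)^{2d}$ on $O(2^d)$ words, with $\ell=O_m(d2^d)$ tokens.

(b) For large $h$, the task with $D=(4h)^{2h}2^{h^2}$, $\beta=2^h$ and $g=h$ has a realization of width $1$ with $\ell=O(KD^2/h^2)$ tokens. Both $\ell$ and the number of qubits are below $2^{4h^2}$.

Next consider a deterministic classical model, paused after step 2 of some block. We can run step 3 from this state once for each context. For a given test, every entry of the square then receives a row value and a column value. The row values multiply to $+1$ and the column values to $-1$, so they disagree somewhere. The *defect* $J_e$ is the column of the first entry where they disagree.

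**Proposition 4.2 (Information cost of a test).** There is a constant $C$ such that the following holds for all large $D$. Let $A,B$ be the two matrices applied in test $e$. Let $R$ be a finite random variable that determines $J_e$, and suppose that $A$ and $B$ are independent given $R$. Then
$$\Pr[e\text{ fails}]\ge0.023-C\,\frac{I(R;A,B)}{D^2}.$$

**Proposition 4.3 (Time against error).** There is a constant $c>0$ such that, for all large $D$, every classical online model with cell size $w$ satisfies, on every realization,
$$\mathbb E\Big[F+\frac T\tau\Big]\ge0.022,\qquad\text{where }\ \tau=\frac{c\,KD^2}{1+w/\beta+\log(2w+1)/g}.\tag{1}$$

#### 4.2.1 Intuition Behind Proposition 4.1

Suppose the rows and columns of a matrix sum to zero. Then one multiplication per entry applies the matrix to one vector and its transpose to another, because the cross terms cancel. Tensor powers of this identity apply $2^d$ partial transposes to $2^d$ registers for little more than the price of one. Appendix A gives the details.

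#### 4.2.2 Intuition Behind Propositions 4.2 and 4.3

Suppose $\ker(A+B)$ is spanned by one vector, whose first two coordinates are $u\ne0$. The two remaining qubits are then an eigenstate of column $u$, so a successful classical model must keep its defect out of that column. It therefore has to know something about the kernel, and this costs $\Omega(D^2)$ bits of information about the matrices. The quantum network only ever answers one context, and has no such obligation.

The two matrices arrive at different times, so this information must pass through memory. We show that the costs of different tests add, up to the losses in the denominator of Eq. (1). Appendix B gives the proofs.

#### 4.2.3 Main Results

**Theorem 4.4 (Near-quadratic separation for wide words).** Fix $\epsilon\in(0,1)$. For infinitely many $\ell$ there is a realization with $\ell$ tokens, $O(\ell)$ words and width $v\le\ell^{O(\log(2/\epsilon))}$ with the following property. Every classical online model with cell size $w\ge v$ and error at most $0.02$ has
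$$\mathbb ET=\Omega\big(\ell^{2-\epsilon}\,v/w\big).$$
Conversely, $O(\ell^2)$ probes with $w=v$ suffice for exact simulation.

*Proof.* Use Proposition 4.1(a) with $m=\lceil6/\epsilon\rceil$. Since $\ell\ge2^d$, we have $v\le\ell^{2\log(m+1)}$. Since $w\ge v\ge\beta^2$, the denominator in Eq. (1) is $O(w/\beta)$. Hence
$$\mathbb ET\ge0.002\,\tau=\Omega\Big(\frac{\beta^2D^2}{w}\Big)=\Omega\Big(4^d\Big(\frac m{m+1}\Big)^{2d}\frac vw\Big)=\Omega\Big(2^{(2-\epsilon/2)d}\,\frac vw\Big).$$
The lower bound follows from $\ell=O(d2^d)$. For the converse, store every token and output. At each step, read them all and sample from the quantum conditional distribution. ∎

**Theorem 4.5 (No constant-overhead online stabilizer simulation).** For every large $n$ there is a realization of width $1$ on $n$ qubits, with $\ell\le n$ tokens, with the following property. Every classical online model with cell size $w\le2^{\sqrt{\log n}/3}$ and error at most $0.02$ has
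$$\mathbb ET=\Omega(\ell\log n).$$
For the same cell sizes and each fixed $k\ge2$, online simulation of the $n$-qubit $k$-HRNN to total variation distance $0.02$ also requires $\Omega(\log n)$ amortized probes per token.

*Proof.* Use Proposition 4.1(b) with $h=\lfloor\sqrt{\log n}/2\rfloor$. Then $w\le\beta/2$, so the denominator in Eq. (1) is $O(1)$. Thus $\tau=\Omega(KD^2)=\Omega(\ell h^2)$. Appendix D gives the last statement. ∎

To count elementary gates, regard the data-dependent parts of the tokens as the inputs of a circuit with fixed wiring. Call the circuit *causal* if no output is reachable from the input of a later token.

**Theorem 4.6 (Polynomial separation in gate count).** For infinitely many $s$, an instance of the task is solved exactly by a causal circuit of at most $s$ classically controlled stabilizer operations on one or two qubits. Every randomized causal Boolean circuit of fan-in two with error at most $0.02$ on this instance has $\Omega(s^{1.08})$ gates.

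On longer sequences, fast models fail almost surely.

**Corollary 4.7.** Concatenate $q$ independent sequences from Theorem 4.4 (with $w=2v$) or from Theorem 4.5. There is a constant $c'>0$ such that any classical online model has probability at most $e^{-c'q}$ of both making at most $c'q\tau$ probes and failing at most 2% of the tests. A model that always respects this time bound therefore has total variation error at least $1-e^{-c'q}$ on some input.

Finally, the hardness comes entirely from the one context that mixes $X$ and $Z$ in its measurements.

**Proposition 4.8 (Noncontextual simulation).** A noncontextual hidden-variable model, using $O(1)$ operations on $O(v+\log n)$-bit words per token, exactly simulates every sequence without $X\otimes Z$ measurements. On the realizations of Proposition 4.1, its error is below $0.03$ for large $D$.

These three statements are proved in Appendices B.4, B.5 and C.1.

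## 5 Discussion

Contextuality has a cost in time that no amount of classical memory removes. With wide words, lowering the error from 3% to 2% raises the classical running time from linear to nearly quadratic. The quantum network reaches zero error in linear time.

A polynomial bound in the setting of Theorem 4.5 would require a major advance in data structure lower bounds. The rule "report $0$ whenever that outcome is possible" has zero error, so our bounds apply to an explicit dynamic problem. For logarithmic-size cells and operations, the highest published bounds we know for any such problem are of order $(\log n/\log\log n)^2$ [13, 23]. Reaching that order here is a natural next step.

The online requirement is essential to our proofs, and we claim no offline lower bound. We have also assumed noiseless hardware. The gaps in Theorems 4.4 and 4.6 exceed the polylogarithmic overhead of protecting against gate noise [24]. Whether the gap in Theorem 4.5 survives such noise remains open, as does the effect of noise on idle qubits.

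## Appendix A: Short Realizations

### A.1 Simultaneous Partial Transposes

Let $[m]=\{1,\dots,m\}$ and $\Gamma=\{0,\dots,m\}^2$. Extend an $m\times m$ matrix $a$ to $\bar a\in\mathbb F_2^\Gamma$ by adding a row $0$ and a column $0$ so that every row and column sums to zero. This extension is linear in $a$.

For $x\in\mathbb F_2^{\{0,1\}\times[m]}$, set $x(0,0)=x(1,0)=0$ by convention. For such $x$ and for $z\in\mathbb F_2^\Gamma$, define
$$(Ux)(i,j)=x(0,j)+x(1,i),\qquad(Vz)(0,i)=\sum_{j=0}^mz(i,j),\qquad(Vz)(1,j)=\sum_{i=0}^mz(i,j).$$
Write $\odot$ for the entrywise product. The vanishing row and column sums give
$$V(\bar a\odot Ux)=\big(a\,x(0,\cdot),\ a^{\mathsf T}x(1,\cdot)\big).$$

Now let $a$ be an $m^d\times m^d$ matrix, viewed as a $d$-fold tensor, and let $\bar a$ be its extension in every factor. For $s\in\{0,1\}^d$, let $a^{[s]}$ be $a$ transposed in the factors where $s$ equals $1$. This only permutes entries. For $x=(x_s)_{s\in\{0,1\}^d}$ with $x_s\in\mathbb F_2^{m^d}$,
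$$V^{\otimes d}\big(\bar a\odot U^{\otimes d}x\big)=\big(a^{[s]}x_s\big)_{s\in\{0,1\}^d}.\tag{2}$$
Indeed, both sides are bilinear in $(a,x)$, and they agree on product tensors. By bilinearity, Eq. (2) also holds when the entries of $a$ are $p\times p$ matrices, which are not themselves transposed, and the entries of $x$ are $p$-vectors.

### A.2 Proof of Proposition 4.1(a)

Put $b=(m+1)^2$, and write each position in a word as $d$ digits in base $b$. A word holds $2^d$ registers, in *slots* $s\in\{0,1\}^d$. Coordinate $j\in[m]^d$ of slot $s$ sits at the position whose $r$th digit is $ms_r+j_r-1$.

A fixed linear map acting on the $r$th digit can be computed from one word into a scratch word with at most $b^2$ tokens. Each nonzero entry of the map, from digit value $k$ to $k'$, becomes a CNOT whose mask selects $r$th digit $k$ and whose shift is $(k'-k)b^{r-1}$. Thus $U^{\otimes d}$ and $V^{\otimes d}$ each cost $O_m(d)$ tokens. Multiplication by $\bar a$ is a single CNOT into a scratch word, with mask $\bar a$. We compute Eq. (2) in this way, add the result to the word of $y$ registers, and uncompute the scratch words. This performs step 1 for $2^d$ tests with $O_m(d)$ tokens.

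Index the first $2^d$ blocks by $s$ and the last $2^d$ by $t$, both in $\{0,1\}^d$. Initially the registers of test $(s,t)$ occupy slot $t$ of the $s$th $x$-word and the $s$th $y$-word. At the start of the first late block, we move them to slot $s$ of the $t$th words.

To do so, for each $r$, pair the words whose indices differ only in bit $r$. Swap the slots having bit $r$ equal to $1$ in the lower-indexed word with the corresponding slots having bit $r$ equal to $0$ in the other word. Each swap is three masked CNOTs with shift $\pm mb^{r-1}$. The whole move costs $O(d2^d)$ tokens.

Step 2 takes $O(1)$ masked tokens per block, including a swap of the second qubit of each $x_e$ into a spare word. Step 3 then takes two tokens. The total is $O_m(d2^d)$. ∎

### A.3 Proof of Proposition 4.1(b)

Set $d=2h$, $m=4h$ and $p=2^{h^2}$, so that $D=m^dp$. A block lies in $h\beta/2\le2^d$ tests. Give these tests distinct indices $s$ in the block version of Eq. (2), and omit the unused registers.

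A $p\times p$ matrix-vector product costs $O(p^2/h^2)$ CNOTs by the standard table method [25]. Split the input into groups of at most $h^2$ qubits. For each group, compute all of its at most $p$ parities into scratch qubits, using at most two CNOTs per parity. Add the appropriate parity, possibly the empty one, to each output qubit, and uncompute the table. The number of gates does not depend on the matrix.

Now treat each $\gamma\in\Gamma^d$ in turn. Compute the $p$-vector $(U^{\otimes d}x)(\gamma)$, a sum of at most $2^d$ subvectors. Multiply it by $\bar a(\gamma)$. Add the product to the at most $2^d$ subvectors prescribed by $V^{\otimes d}$, and uncompute. Since $(1+1/m)^{2d}\le e$ and $2^d\le p/h^2$, step 1 costs
$$(m+1)^{2d}\cdot O\big(2^dp+p^2/h^2\big)=O(D^2/h^2)$$
tokens.

Initialization and measurement add $O(h\beta D)$ tokens per block on average, which is negligible. There are $2D|\mathcal E|+3p=2^{(2+o(1))h^2}$ qubits and at most $2^{(3+o(1))h^2}$ tokens. ∎

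## Appendix B: Proofs of Time Separations

### B.1 Detecting a Kernel Requires Quadratic Information

For a real function $f$ on $\mathbb F_2^{D\times D}$, let
$$\hat f(G)=\mathbb E_M\,f(M)(-1)^{\operatorname{tr}(G^{\mathsf T}M)},\qquad\|f\|=\sum_G|\hat f(G)|.$$
This norm is submultiplicative, and it is invariant under invertible linear substitutions.

Let $p_k$ be the probability that a uniform matrix has corank $k$. Counting by kernel and image gives $\binom Dk_2^2\,|\mathrm{GL}_{D-k}|$ such matrices, where $\binom Dk_2$ is the Gaussian binomial coefficient. Hence
$$p_0=\prod_{i=1}^D(1-2^{-i})>0.288,\qquad\frac{p_{k+1}}{p_k}=\frac{2(1-2^{k-D})}{(2^{k+1}-1)^2}.\tag{3}$$

For nonzero $u\in\mathbb F_2^2$, let $O_u$ be the set of corank-one matrices whose nonzero kernel vector begins with $u$. It contains a fraction $2^{D-2}/(2^D-1)>1/4$ of the corank-one matrices. Its probability is $p_0/2>0.144$.

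**Lemma B.1.** Let $D$ be large. Suppose that $f$ takes values in $[0,1]$ and depends only on corank, with value $0$ at corank $0$ and value at least $0.9$ at corank $1$. Then $\|f\|\ge0.1\cdot2^{\binom D2}$.

*Proof.* The sum $\sum_{G\in\mathrm{GL}_D}(-1)^{\operatorname{tr}(G^{\mathsf T}M)}$ depends only on the rank $r$ of $M$. It therefore equals
$$S_{D,r}=\sum_{G\in\mathrm{GL}_D}(-1)^{G_{11}+\dots+G_{rr}}.$$
Let $r\ge1$. If $G_{j1}=1$ for some $j\ge2$, add the first such row to row $1$. This is a sign-reversing involution. The remaining matrices have first column $(1,0,\dots,0)^{\mathsf T}$, so $S_{D,r}=-2^{D-1}S_{D-1,r-1}$. Together with $S_{k,0}=|\mathrm{GL}_k|$, this gives
$$S_{D,D-k}=(-1)^{D-k}\,2^{\binom D2}\prod_{i=1}^k(2^i-1).$$

Write $f_k$ for the value of $f$ at corank $k$, and put $m_k=p_k\prod_{i\le k}(2^i-1)$. Then
$$\|f\|\ge\Big|\sum_{G\in\mathrm{GL}_D}\hat f(G)\Big|=2^{\binom D2}\Big|\sum_k(-1)^km_kf_k\Big|.$$
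By Eq. (3), $m_1>1/2$, $m_2\le\frac23m_1$, and $m_{k+2}\le\frac4{105}m_k$ for $k\ge2$. The even terms therefore total at most $0.7m_1$, while the term $k=1$ is at most $-0.9m_1$. The sum is at most $-0.2m_1<-0.1$. ∎

**Lemma B.2.** For each $\eta\in(0,1)$ there is $\delta>0$ such that the following holds for all large $D$. Let $A,B$ be independent uniform matrices, and let $M=A+B$. Suppose that $A,B$ are also independent given a finite random variable $R$, and that $I(R;A,B)\le\delta D^2$. Then, for every event $\mathcal G$ determined by $R$ and every $u\neq0$,
$$\big|\Pr[\mathcal G\mid M\in O_u]-\Pr[\mathcal G\mid M\in\mathrm{GL}_D]\big|\le\eta.$$

*Proof.* Suppose that the difference exceeds $\eta$. Let $\mu_r,\nu_r$ be the densities of $A,B$ given $R=r$, relative to the uniform measure. The two independence assumptions give
$$\mathbb E\log\mu_R(A)+\mathbb E\log\nu_R(B)=I(R;A,B).$$
The negative part of each logarithm has expectation at most $1$, since $-x\log x\le1$.

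Set $\lambda=40(\delta D^2+2)/\eta$, and let $\mathcal B$ be the event that $\mu_R(A)$ or $\nu_R(B)$ exceeds $2^\lambda$. Markov's inequality gives $\Pr[\mathcal B]\le\eta/40$.

Obtain $\mu'_r,\nu'_r$ by replacing values above $2^\lambda$ with zero. With normalized convolution,
$$f(M):=\Pr[\mathcal G\setminus\mathcal B\mid M]=\sum_{r\in\mathcal G}\Pr[R=r]\,(\mu'_r*\nu'_r)(M).$$
Each truncated density has mean square at most $2^\lambda$. Cauchy–Schwarz and Parseval therefore give $\|f\|\le2^\lambda$. Both $O_u$ and $\mathrm{GL}_D$ have probability above $0.1$, so the averages of $f$ on them differ by at least $\eta/2$.

We now transform $f$ in four steps, each of which keeps its values in $[0,1]$.

1. Average over the substitutions $M\mapsto PMP'$, where $P,P'$ are invertible and $P'$ preserves the first two coordinates of every vector. These substitutions act transitively on $\mathrm{GL}_D$ and on $O_u$. The result $f^{(1)}$ is constant on each set, and the two values differ by at least $\eta/2$.
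2. Subtract the value on $\mathrm{GL}_D$ and square. The result $f^{(2)}$ vanishes on $\mathrm{GL}_D$ and is at least $\eta^2/4$ on $O_u$.
3. Average over all invertible $P,P'$. The result $f^{(3)}$ depends only on corank. It vanishes at corank $0$ and is at least $\eta^2/16$ at corank $1$.
4. Put $f^{(4)}=1-(1-f^{(3)})^t$, with $t=\lceil48/\eta^2\rceil$.

The function $f^{(4)}$ satisfies the hypotheses of Lemma B.1. Averaging does not increase the norm, so $\|f^{(4)}\|\le2^{t(2\lambda+3)+1}$. For $\delta=\eta/(320t)$ this is $2^{D^2/4+O_\eta(1)}$, which contradicts Lemma B.1 for large $D$. ∎

### B.2 Proof of Proposition 4.2

Before step 2, the registers of the test are in the state $\sum_x|x,Mx\rangle$, with $M=A+B$. Suppose that $M\in O_u$ and $J_e=u$.

If the reported outcomes of step 2 are impossible, the test fails in every context. Otherwise, measuring $y_e$ leaves a uniform superposition over a coset of $\ker M$, and the $X$ measurements leave a state $|z\rangle\pm|z+u\rangle$. Every entry of column $u$ then has a definite value. Since $J_e=u$, one such entry receives opposite values in two contexts, and at least one of these contexts fails.

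The actual context is uniform. It is independent of $M$, of the step 2 outcomes, and of the six hypothetical answers. Hence
$$\Pr[e\text{ fails}]\ge\frac16\sum_{u\ne0}\Pr[M\in O_u]\,\Pr[J_e=u\mid M\in O_u].$$

Take $\delta$ from Lemma B.2 with $\eta=0.01$. If $I(R;A,B)\le\delta D^2$, then
$$\sum_u\Pr[J_e=u\mid M\in O_u]\ge\sum_u\Pr[J_e=u\mid M\in\mathrm{GL}_D]-0.03=0.97.$$
The failure probability is then at least $0.144\cdot0.97/6>0.023$. If the information exceeds $\delta D^2$, the proposition holds trivially with $C=0.023/\delta$. ∎

### B.3 Proof of Proposition 4.3

Equation (1) is linear, so we may fix the random string and assume the model is deterministic.

**Side runs.** Just before step 3 of each block, insert six side runs of that step, one per context. Each starts from the current memory, and its writes are discarded. The side runs determine the defects. Let $T^*$ count all probes, including those in side runs. The actual context is uniform and independent of the past, so $\mathbb ET^*\le7\,\mathbb ET$.

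**Cuts.** A *cut* consists of a digit position, a prefix of digits before that position, and a digit $j\ge\beta/2$. Among the blocks with this prefix, let $L$ be those whose next digit is below $j$, and let $H$ be those whose next digit equals $j$. Then $L$ and $H$ are adjacent intervals of time.

Each test belongs to exactly one cut, namely the one whose position is the differing digit and whose $H$ contains the later block. Within a cut, a block of $L$ lies in at most one test, and a block of $H$ lies in $\beta/2$ tests.

Let $W$ be the set of addresses probed by the main run during $L$. Let $Q$ be the set of addresses probed during $H$, including side runs. Summing over cuts,
$$\sum|Q|\le gT^*,\qquad\sum|W|\le\frac{g\beta}2T^*,\qquad\sum|W\cap Q|\le T^*.\tag{4}$$
The first two bounds count the cuts containing a given block. For the third, charge an address in $W\cap Q$ to its first probe during $H$. The preceding main-run probe of that address lies in $L$. The blocks of these two probes determine the cut, so no probe is charged twice.

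**The record of a cut.** Fix a cut with $t$ tests. Let $\mathbf A$ and $\mathbf B$ be the matrices $a_i$ of $L$ and of $H$. Let $Z$ consist of all contexts and all matrices preceding $L$. These three variables are independent, and $Z$ determines the memory at the start of $L$.

Put $\rho=1/(2w+1)$, and define $R=(\Lambda,\chi,J)$ as follows.

- Form $S\subseteq W$ by taking all of $W\cap Q$, and every other element of $W$ independently with probability $\rho$. The list $\Lambda$ contains the addresses in $S$ with their contents at the end of $L$.
- Choose $\chi:\{0,1\}^w\to\{0,1\}$ uniformly, subject to $\chi=0$ on $W\setminus S$ and $\chi=1$ on $Q\setminus S$. These two sets are disjoint.
- Let $J$ list the defects of the $t$ tests.

**Conditional independence.** From $(Z,\Lambda,\mathbf B)$ one can attempt to replay $H$ and its side runs. The replay starts from the memory at the beginning of $L$, overwritten by $\Lambda$. Let $Q'$ and $J'$ be the addresses and defects of this replay. We claim that
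$$\Pr[\Lambda,\chi,J\mid\mathbf A,\mathbf B,Z]=\Phi\,\Psi,\tag{5}$$
where
$$\Phi=\mathbf 1\big[S\subseteq W,\ \Lambda\text{ has the correct contents},\ \chi|_{W\setminus S}=0\big]\ \rho^{|S|}(1-\rho)^{|W\setminus S|}\,2^{|W\setminus S|-2^w},$$
$$\Psi=\mathbf 1\big[J'=J,\ \chi|_{Q'\setminus S}=1\big]\ \rho^{-|Q'\cap S|}\,2^{|Q'\setminus S|}.$$

If the first indicator vanishes, both sides are zero. Otherwise the replay's starting memory is correct outside $W\setminus S$. The replay therefore coincides with the true execution as soon as either of them avoids $W\setminus S$.

If the second indicator equals $1$, then $\chi$ certifies that the replay avoids this set. So $Q'=Q$, $W\cap Q\subseteq S$, and the record is a possible one. Conversely, if the record is possible, the true execution avoids $W\setminus S$, and the second indicator equals $1$. In this case $Q'\cap S=W\cap Q$, and $\Phi\Psi$ is exactly the probability of the sampling procedure. This proves Eq. (5).

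Given $(R,Z)$, the factor $\Phi$ depends only on $\mathbf A$, and $\Psi$ depends only on $\mathbf B$. Hence $\mathbf A$ and $\mathbf B$ are independent given $(R,Z)$.

**Information in the record.** The list $\Lambda$ has a prefix-free encoding of length $(2w+1)|S|+1$, and $\mathbb E|S|\le\mathbb E|Q|+\rho\,\mathbb E|W|$. The list $J$ takes at most $2t$ bits. Given everything else, $\chi$ falls short of full entropy by at most $|W|+|Q|$ bits. The chain rule gives
$$I(R;\mathbf A\mid Z)\le I(R;\mathbf A,\mathbf B\mid Z)\le(2w+2)\,\mathbb E|Q|+2\,\mathbb E|W|+3t.\tag{6}$$

For fixed $(\mathbf A,Z)$, the factor $\Phi$ is itself a probability distribution on $(\Lambda,\chi)$. Thus $3^{-t}\Phi$ is a distribution on records that does not depend on $\mathbf B$. Mutual information is at most the expected relative entropy to any such distribution, so
$$I(R;\mathbf B\mid Z)\le I(R;\mathbf B\mid\mathbf A,Z)\le\mathbb E\log(3^t\Psi)\le\log(2w+1)\,\mathbb E|W\cap Q|+\mathbb E|Q|+2t.\tag{7}$$

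**Summation.** For a test $e=\{i',i\}$ of this cut, the variable $(R,Z)$ meets the hypotheses of Proposition 4.2. Its information about the two matrices is
$$I_e=I(R;a_{i'}\mid Z)+I(R;a_i\mid Z).$$
Mutual information with independent variables is superadditive. Hence
$$\sum_{e\text{ in the cut}}I_e\le I(R;\mathbf A\mid Z)+\frac\beta2\,I(R;\mathbf B\mid Z).\tag{8}$$

Insert Eqs. (6) and (7), sum over cuts using Eq. (4), and divide by $|\mathcal E|=g\beta K/4$. This gives
$$\frac1{|\mathcal E|}\sum_eI_e\le\Big(6+\frac{8w+8}\beta+\frac{2\log(2w+1)}g\Big)\frac{7\,\mathbb ET}K+\beta+3.$$
Now average Proposition 4.2 over the tests. Since $\beta\le D$, the term $C(\beta+3)/D^2$ is below $0.001$ for large $D$. Equation (1) follows. ∎

### B.4 Proof of Theorem 4.6

Use Proposition 4.1(a) with $m=8$. The data-dependent inputs are the masks $\bar a_i$ and the contexts, which we encode in unary. Expanding each token into its individual operations gives a causal quantum circuit of size $s=O(\ell v)=O(d\,162^d)$.

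Consider a causal Boolean circuit with $G$ gates, and fix its random bits. Causality ensures that step 2 outputs do not depend on the current context, so defects are defined as before. Assign each gate to the last block from which it is reachable.

Each cut now has a single block in $H$. Let $\Lambda$ list the values of all earlier inputs and gates that feed a gate of this block, or that serve as one of its reported outcomes. Then $\Lambda$ is a function of $(\mathbf A,Z)$, and $J$ is a function of $(\Lambda,\mathbf B,Z)$. Thus $\mathbf A$ and $\mathbf B$ are independent given $Z$ and $R=(\Lambda,J)$, and
$$I(R;\mathbf A\mid Z)\le|\Lambda|+2t,\qquad I(R;\mathbf B\mid Z)\le2t.$$

The lengths $|\Lambda|$ sum to at most $2G+2D|\mathcal E|$. Equation (8) and Proposition 4.2 give, for large $d$,
$$\mathbb EF\ge0.022-\frac{2CG}{|\mathcal E|D^2}.$$
Averaging over the random bits, error at most $0.02$ forces $G=\Omega(|\mathcal E|D^2)=\Omega(256^d)$. Finally, $\log256/\log162>1.08$. ∎

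### B.5 Proof of Corollary 4.7

In the setting of Theorem 4.5, first enlarge the cells to $w=\beta/2$. In either setting, let $\tau'$ be the value of $\tau$ for cell size $2w$. Then $\tau'=\Theta(\tau)$ and $\ell=o(\tau')$.

Fix the random string and the inputs of the first $j-1$ sequences. Let $F_j$ and $T_j$ be the failure fraction and cost of the $j$th sequence. Modify the model so that, instead of exceeding $\tau'$ probes in this sequence, it stops probing and reports zeros. With cells of size $2w$, a counter implements this using two extra probes per token.

The modified model has failure fraction at most $F_j+\min(T_j,\tau')/\tau'$ and cost at most $\min(T_j,\tau')+2\ell$. Proposition 4.3 allows arbitrary initial memory. Hence
$$Y_j=F_j+2\min(T_j,\tau')/\tau'\in[0,3]$$
has conditional expectation at least $0.022-2\ell/\tau'\ge0.0215$.

By Azuma's inequality, the average of the $Y_j$ exceeds $0.021$ except with probability $e^{-\Omega(q)}$. If at most 2% of the tests fail and $\sum_jT_j\le q\tau'/2000$, this average is at most $0.021$. The quantum network never fails a test, which gives the statement on total variation. ∎

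## Appendix C: Fast Classical Simulations

### C.1 Proof of Proposition 4.8

Store bits $\xi_j,\zeta_j$ as the values of $X_j,Z_j$ for each qubit $j$, and update them as follows.

- Preparing $|0\rangle$ sets $\zeta_j=0$ and randomizes $\xi_j$. Preparing $|+\rangle$ does the reverse.
- A CNOT from $j$ to $k$ adds $\zeta_j$ to $\zeta_k$, and adds $\xi_k$ to $\xi_j$.
- Measuring a product of $Z$ operators reports the sum of the corresponding $\zeta$ bits. It then adds one common random bit to the corresponding $\xi$ bits. Products of $X$ operators are treated symmetrically.

These are the phase-space rules for rebits, which reproduce the quantum statistics of these operations exactly [26]. Each token takes $O(1)$ shifts, bitwise operations and random words. For $X_jZ_k$, we report $\xi_j+\zeta_k$ and change nothing.

In our task, only the second row of the square can now fail. Let $\mathcal V$ be the projection of $\ker M$ onto the first two coordinates. Up to signs, the stabilizer group of the last two qubits is generated by $X^u$ for $u\in\mathcal V$ and $Z^u$ for $u\in\mathcal V^\perp$.

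A context fails only if it assigns the wrong value to an entry that lies, up to sign, in this group. If $X_1Z_2$ lies in the group, so do both of its factors, and the reported value is right. The same holds for $Z_1X_2$. Failure thus requires $Y_1Y_2$ to lie in the group, which means that $\mathcal V=\{00,11\}$.

This event has probability zero at corank $0$ and $1/4+o(1)$ at corank $1$. At higher corank its probability is at most $1/4$, because the kernel must lie in a fixed hyperplane. The error is therefore at most $(1-p_0)/24+o(1)<0.03$. ∎

### C.2 The Memory-Hard Inputs of Ref. [6]

The qubit inputs in Appendix B of Ref. [6] first prepare a product of states $|0\rangle$ and $|\pm\rangle$. They then apply $k$-local phase gates, ask for the initial outcomes again, measure $n-k$ qubits in the $Z$ basis, and act on the remaining set $\mathcal K$ of $k$ qubits.

Phase gates do not change $Z$-basis probabilities. A simulator can therefore sample the eventual outcome $z_j$ of each qubit as soon as that qubit is prepared. It stores the accumulated phase function in the form
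$$\varphi(x)=\sum_{|S|\le k}c_S\prod_{j\in S}(x_j-z_j).$$
Each gate changes at most $2^k$ coefficients. Once $x_j=z_j$ outside $\mathcal K$, only the $2^k$ terms with $S\subseteq\mathcal K$ remain. With the initial product state, these determine the state of the last $k$ qubits. The simulation is exact, and takes $O_k(1)$ table accesses and real arithmetic operations per token.

## Appendix D: Emulation by the Qubit $k$-HRNN

The qubit unit cell of Ref. [6] applies a phase gate. It then measures, by phase estimation, a product of $X$ rotations and diagonal phase gates. Set the first gate to the identity. Choose the $X$ angles in $\{0,\pi/2\}$, the single-qubit phases in $\{0,\pi\}$, and all other phases to be zero. Up to a known global phase, this measures any Pauli operator listed in Sec. 3.1.

A preparation is a measurement followed by a Pauli correction. For a CNOT from $j$ to $k$, take a spare qubit $a$ and measure $X_a$, $Z_jZ_a$, $X_aX_k$ and $Z_a$, in that order. This applies the CNOT up to Pauli operators on $j$ and $k$ that are determined by the four outcomes.

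The corrections never have to be applied. Two classical bits per qubit record them, and these bits are updated, and used to correct reported outcomes, with $O(1)$ probes per token. An online simulator for the $k$-HRNN therefore gives one for width-$1$ stabilizer networks, with the same total variation error, $O(1)$ simulated tokens per token, and $O(1)$ extra probes per token. This completes the proof of Theorem 4.5. ∎
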